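# A Short Proof of the Near-Optimality of the Budget-Adaptive Allocation Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking and selection (R&S) divides a simulation budget among $k$ designs in order to find the best one. The optimal computing budget allocation (OCBA) does so with ratios that ignore the size $T$ of the budget. Cao, Wang, Chew, Li and Tan introduced a closed-form rule that depends on $T$. Their main theorem states that, as $k\to\infty$, this rule approximately maximizes the Bonferroni bound on the probability of correct selection. In this paper, we first give a short proof of that theorem based on monotonicity. It uses no Hessian, no convexity and no quadratic inequalities. The same idea then yields error bounds for every budget, which the original statement does not provide. In particular, the optimality gap is $\mathcal O((\log k)^{-2})$ at all budgets for which the optimal Bonferroni bound is nonnegative. An example shows that the rule need not be exactly optimal, even in the limit.

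## 1. Introduction

Simulation is often the only practical way to compare designs of a discrete-event system. Replications are noisy and costly, so one must decide how many each design receives. Fixed-budget R&S asks for the allocation that maximizes the probability of correct selection (PCS). The OCBA approach of Chen et al. (2000) replaces PCS by its Bonferroni lower bound, APCS, and derives allocation ratios in the large-budget limit.

Cao et al. (2023) keep the budget in their rule. They start from the optimality conditions for APCS, discard the sampling variance of the best design, and linearize a logarithm at the OCBA ratios. Their Theorem 1 (Theorem 2 in an earlier arXiv version) asserts that, as $k\to\infty$, the resulting allocation $\widetilde W(T)$ solves the allocation problem and approximately maximizes APCS. Their argument combines a Hessian calculation, quoted optimality conditions, a proof by contradiction that the best design dominates the allocation, and a case analysis of quadratic inequalities. The word "approximately" is not quantified, and the linearization error is examined numerically.

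In this paper, we work from one observation. The optimum, the OCBA rule and the budget-adaptive rule all give the best design the same increasing function of the other shares. Since shares sum to one, none of the three can exceed another at every non-best design. We can therefore compare them by subtracting their defining equations, without knowing the Lagrange multipliers.

Our contributions are the following.

1. We give short proofs, from first principles, of both conclusions of the original derivation. The optimum obeys the simplified optimality conditions as $k\to\infty$ (Lemma 2), and the rule is the feasible solution of their linearization (Lemma 3).
2. With no extra assumption, we bound the distance from the rule to the true optimum, in both allocation and objective value, for every budget (Theorem 1).
3. We show that "solves" cannot mean exact optimality in the limit: the error need not vanish when $T$ is proportional to $k$ (Proposition 1).

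## 2. Related literature

Two lines of work on static allocations are relevant. The first lets the budget tend to infinity. Chen et al. (2000) obtain the OCBA rule from the Lagrange conditions for APCS, and the differentiation in our Lemma 2 is theirs. Glynn and Juneja (2004) optimize the large-deviations rate of false selection. Pasupathy et al. (2014) simplify rate-optimal allocations by letting the number of designs grow. Zhang et al. (2016) show, for large budgets, that a non-best share is $\mathcal O(k^{-1/2})$ times the best share. Reduction to a monotone scalar equation, which we use in Lemma 3, is familiar in best-arm identification (Garivier and Kaufmann, 2016; Barrier et al., 2021).

The second line retains the budget. Shi et al. (2024) derive budget-dependent optimality conditions from a Bahadur–Rao expansion of PCS. The closest work is Cao et al. (2023), which contains the only earlier argument for the theorem that we know of. The rule and its feasibility threshold are theirs. So is the plan of bounding the ratios between non-best shares before estimating the best share. Their Proposition 3 also uses our starting observation, for the budget-adaptive and OCBA rules, to determine which ratios are increased and which are reduced. What we add is its application to the unknown optimum, where it becomes an error estimate.

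Section 3 states the problem. Section 4 presents the lemmas and the theorem, Section 5 gives the example, and Section 6 concludes. Proofs are in the appendices.

## 3. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal K$ | Set of designs $\{1,\dots,k\}$ |
| $\mu_i,\ \sigma_i^2$ | Mean and variance of design $i$ |
| $b,\ \mathcal K'$ | The design with the smallest mean, and $\mathcal K\setminus\{b\}$ |
| $\delta_i$ | The gap $\mu_i-\mu_b$ |
| $T$ | Simulation budget, a positive integer |
| $w_i$ | Share of the budget given to design $i$ |

The indices $i,j$ range over $\mathcal K'$ unless stated otherwise. Outputs are independent and normal, and sample sizes $Tw_i$ are treated as continuous. Put

$$h_i(w)=\frac{T\delta_i^2}{\sigma_i^2/w_i+\sigma_b^2/w_b},\qquad f(x)=\Phi(-\sqrt x),\qquad g(x)=-f'(x)=\frac{e^{-x/2}}{\sqrt{8\pi x}},$$

where $\Phi$ is the standard normal distribution function and $h_i(w)=0$ if $w_iw_b=0$. Design $i$ appears better than $b$ with probability $f(h_i(w))$. Hence PCS is at least

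$$\mathrm{APCS}(w)=1-E(w),\qquad E(w)=\sum_i f(h_i(w)).$$

The problem to be solved is

$$\textit{Problem }\mathcal P1:\qquad \max\ \mathrm{APCS}(w)\quad\text{s.t.}\quad \sum_{i\in\mathcal K}w_i=1,\quad w\ge0 .$$

**Assumption 1.** All variances $\sigma_i^2$ ($i\in\mathcal K$) and all gaps $\delta_i$ lie between fixed positive bounds.

This is the assumption of Cao et al., and it holds throughout. They also take the instances to be nested as $k$ grows, which we do not need.

The constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$, the positive constants $c,C$, and the meaning of "$k$ large" depend only on the bounds in Assumption 1. In particular, they do not depend on $i$ or $T$. The symbol $\mathrm{const}$ denotes a real number that is the same for all $i\in\mathcal K'$. It may depend on everything else and may change between formulas.

## 4. Budget allocation strategy

Section 4.1 describes the exact maximizers of Problem $\mathcal P1$. Section 4.2 compares them with the budget-adaptive rule.

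### 4.1. Optimal computing budget allocation

Write $\|v\|=\sigma_b\big(\sum_i v_i^2/\sigma_i^2\big)^{1/2}$, a norm of the non-best coordinates of $v$. Call $w$ *balanced* if

$$w_b=\|w\|,\qquad \sum_{i\in\mathcal K}w_i=1,\qquad w\ge 0 .$$

These are conditions $\mathcal C_1,\mathcal C_3,\mathcal C_4$ of Cao et al. Define

$$I_i=\frac{\sigma_i^2}{\delta_i^2},\qquad I_b=\|I\|,\qquad S=\sum_{i\in\mathcal K}I_i,\qquad t=\frac TS .$$

The OCBA rule is the balanced allocation $w_i^*=I_i/S$, $i\in\mathcal K$. Assumption 1 gives $I_i=\Theta(1)$, $I_b=\Theta(\sqrt k)$, $S=\Theta(k)$ and $t=\Theta(T/k)$.

**Lemma 1.** *Let $w,w'$ be balanced and put $d_i=(w_i-w_i')/w_i^*$. Then $\min_i d_i\le0\le\max_i d_i$. Consequently, if $d_i=\mathrm{const}+\mathcal O(\eta)$ for all $i$, then $d_i=\mathcal O(\eta)$ for all $i$.*

*Proof:* See Appendix A.1.

**Lemma 2.** *Problem $\mathcal P1$ has a maximizer. Every maximizer $w$ is positive and balanced. With $a_i=w_i/w_i^*$, it satisfies $a_i=\Theta(1)$, $h_i(w)=\Theta(t)$, $w_i/w_b=\mathcal O(k^{-1/2})$, and*

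$$t a_i+\log a_i+2\log I_i=\mathrm{const}+\mathcal O\big((1+t)k^{-1/2}\big).\tag{1}$$

*Proof:* See Appendix A.2.

Without its error term, (1) is the simplified optimality condition of Cao et al. The error tends to zero throughout their regime $T=\mathcal O(k\log k)$.

**Remark 1.** The original proof that $w_i/w_b=\mathcal O(k^{-1/2})$ argues that each ratio $w_i/w_j$ is finite. The conclusion requires a bound independent of $k$, which Lemma 2 supplies.

### 4.2. Budget-adaptive allocation rule

Dropping the error term in (1) and replacing $\log a_i$ by $a_i-1$ leads to the linearized condition

$$\widehat{\mathcal C}_2:\qquad (1+t)\,\frac{w_i}{w_i^*}+2\log I_i=\lambda\quad\text{for all } i \text{ and some }\lambda .$$

We recall the rule. For large $k$ we have $w_b^*<1/2$, so the special case $w_b^*=1/2$ of the original definition does not arise. With $D=T+S+2\sum_i I_i\log I_i$, let

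$$p=S(2I_b-S),\qquad q=2(S-I_b)D-4\sigma_b^2\sum_i\frac{I_i^2\log I_i}{\sigma_i^2},\qquad r=4\sigma_b^2\sum_i\frac{I_i^2\log^2 I_i}{\sigma_i^2}-D^2,$$

and set

$$\lambda=\frac{-q+\sqrt{q^2-4pr}}{2p},\qquad W_i(T)=\frac{I_i(\lambda-2\log I_i)}{T+S},\qquad W_b(T)=\|W(T)\|.\tag{2}$$

With $\ell_i=2\log(\max_j I_j/I_i)$, the threshold is $T_0=\max\{0,T_1,T_2\}$, where

$$T_1=\sum_i\Big(\frac{\sigma_b^2I_i^2}{\sigma_i^2(S-I_b)}-I_i\Big)\ell_i-S,\qquad T_2=\sum_i I_i\ell_i+\|(I_i\ell_i)_i\|-S .$$

Since $\ell_i=\mathcal O(1)$, we have $T_0=\mathcal O(k)$. The budget-adaptive rule is $\widetilde W(T)=W(\max\{T,\lceil T_0\rceil\})$.

**Lemma 3.** *For large $k$ and $T\ge T_0$, the vector $W(T)$ is well defined and is the unique balanced allocation satisfying $\widehat{\mathcal C}_2$.*

*Proof:* See Appendix A.3.

We can now state the theorem of Cao et al. with the approximation made precise.

**Theorem 1.** *Under Assumption 1, the following hold for all large $k$, every $T\in\mathbb Z^+$ and every maximizer $w$ of Problem $\mathcal P1$.*

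*(a) $\widetilde W(T)$ is feasible for Problem $\mathcal P1$. It is the unique solution of $\mathcal C_1,\widehat{\mathcal C}_2,\mathcal C_3,\mathcal C_4$ at the budget $\max\{T,\lceil T_0\rceil\}$.*

*(b) Its shares satisfy*
$$\max_{i\in\mathcal K}\left|\frac{\widetilde W_i(T)}{w_i}-1\right|=\mathcal O\big(k^{-1/2}+(1+t)^{-3}\big).$$

*(c) Its objective value satisfies*
$$0\le\log\frac{1-\mathrm{APCS}(\widetilde W(T))}{1-\mathrm{APCS}(w)}=\mathcal O\big(\min\{t^{1/2},t^{-2}\}+tk^{-1/2}\big).$$

*(d) If $\mathrm{APCS}(w)\ge0$, then $0\le \mathrm{APCS}(w)-\mathrm{APCS}(\widetilde W(T))=\mathcal O\big((\log k)^{-2}\big)$.*

*Proof:* See Appendix B.

Lemma 2 and part (a) are the conclusions of the original derivation, and they need only Appendix A. Parts (b)–(d) measure the approximation as $k\to\infty$. By (b), every share is asymptotically optimal when $T/k\to\infty$. By (c), within the regime $T=\mathcal O(k\log k)$, the value $1-\mathrm{APCS}$ is always within a bounded factor of its minimum, and the factor tends to one if $T/k\to0$ or $T/k\to\infty$. By (d), the additive gap vanishes uniformly over all budgets at which the Bonferroni bound can say anything about PCS.

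**Remark 2.** Concavity of APCS serves to make the optimality conditions sufficient. We compare the rule with an actual maximizer, so necessary conditions are enough. Concavity also follows without a Hessian. In the variational form of Glynn and Juneja (2004),
$$h_i(w)=T\delta_i^2\min_{z\in\mathbb R}\big\{z^2w_i/\sigma_i^2+(1-z)^2w_b/\sigma_b^2\big\}$$
is a minimum of linear functions, hence concave. Since $g$ is positive and decreasing, $f$ is decreasing and convex, so $f\circ h_i$ is convex.

## 5. Accuracy at budgets of order $k$

The bounds in (b) and (c) do not tend to zero when $T=\Theta(k)$. The next result shows that the errors themselves need not do so, and that the hypothesis in (d) cannot be removed.

**Proposition 1.** *Let $k=2m+1$ and let all variances equal $1$. Let $m$ designs have $I_i=1$ and $m$ designs have $I_i=e$, and take $T=\lceil S\rceil$. Then, for large $k$,*
$$\max_w\mathrm{APCS}(w)-\mathrm{APCS}(\widetilde W(T))\ge ck,$$
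*and the errors in Theorem 1(b) and (c) stay bounded away from zero.*

*Proof:* See Appendix C.

## 6. Conclusion

The near-optimality of the budget-adaptive rule follows from the monotonicity of the balance condition $w_b=\|w\|$. Monotonicity gives the feasibility threshold by evaluating one function at one point. It also removes the multipliers when the rule is compared with the optimum.

Our results, like the original theorem, concern a static rule with known parameters. Guarantees for sequential versions are a separate question, since tracking a good static allocation need not preserve its error rate (Li and Wan, 2026).

## Appendix A. Proof of Lemmas

### A.1. Proof of Lemma 1

If $w_i>w_i'$ for all $i\in\mathcal K'$, then also $w_b=\|w\|>\|w'\|=w_b'$, and the two vectors cannot both sum to one. So $\min_i d_i\le0$, and by symmetry $\max_i d_i\ge0$. Therefore $|d_i|\le\max_j d_j-\min_j d_j$, which gives the second claim. ∎

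### A.2. Proof of Lemma 2

The function $E$ is continuous on the simplex, so it has a minimizer $w$. We have $w_b>0$, since otherwise $E=(k-1)/2$, which is worse than at any interior point. If $w_i=0$, moving a small share $s$ from $b$ to $i$ lowers the $i$th term of $E$ by an amount of order $\sqrt s$ and raises the others by at most a multiple of $s$. Hence $w$ is positive, and all $k$ partial derivatives of $E$ at $w$ have a common value $-\nu<0$.

Put $\theta_i=\big(1+\sigma_b^2w_i/(\sigma_i^2w_b)\big)^{-1}$. Then

$$h_i=\theta_i\,t\,a_i,\qquad \frac{\partial h_i}{\partial w_i}=\frac{T\theta_i^2}{I_i},\qquad \frac{\partial h_i}{\partial w_b}=\frac{\sigma_b^2w_i^2}{\sigma_i^2w_b^2}\,\frac{\partial h_i}{\partial w_i}.$$

The equation for coordinate $i$ is $g(h_i)T\theta_i^2/I_i=\nu$. The equation for coordinate $b$ thus becomes $\nu\|w\|^2/w_b^2=\nu$, so $w$ is balanced. Taking logarithms in the equation for $i$ gives

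$$h_i+\log h_i+2\log I_i-4\log\theta_i=\mathrm{const}.\tag{3}$$

Balance implies $\sigma_bw_i/\sigma_i\le w_b$, so $(1+\sigma_b/\sigma_i)^{-1}\le\theta_i\le1$. Hence (3) yields
$$(h_i-h_j)+(\log h_i-\log h_j)=\mathcal O(1).$$
The two brackets have the same sign, so each is $\mathcal O(1)$. Thus $h_i/h_j=\Theta(1)$, and so $a_i/a_j=\Theta(1)$.

Lemma 1 with $w'=w^*$ gives $\min_i a_i\le1\le\max_i a_i$. Therefore $a_i=\Theta(1)$ and $h_i=\Theta(t)$. It follows that $w_i=\Theta(1/k)$ and $w_b=\|w\|=\Theta(k^{-1/2})$. So $w_i/w_b$ and $1-\theta_i$ are $\mathcal O(k^{-1/2})$. Substituting $h_i=\theta_ita_i$ into (3) now gives (1). ∎

### A.3. Proof of Lemma 3

Let $v_i(x)=I_i(x-2\log I_i)$, $F(x)=\sum_i v_i(x)+\|v(x)\|$ and $x_0=2\log\max_j I_j$. Condition $\widehat{\mathcal C}_2$ says that $w_i=v_i(\lambda)/(T+S)$. These shares extend to a balanced allocation exactly when $\lambda\ge x_0$ and $F(\lambda)=T+S$.

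On $[x_0,\infty)$ every $v_i$ is nonnegative and increasing, so $F$ is continuous, strictly increasing and unbounded there. Also $F(x_0)=T_2+S\le T+S$. Hence exactly one such $\lambda$ exists.

To identify it with (2), expand
$$Q(x):=\|v(x)\|^2-\Big(T+S-\sum_i v_i(x)\Big)^2=px^2+qx+r .$$
We have $Q(\lambda)=0$, and hence $(2p\lambda+q)^2=q^2-4pr$. Moreover,
$$2p\lambda+q=Q'(\lambda)=2\sigma_b^2\sum_i\frac{I_iv_i(\lambda)}{\sigma_i^2}+2\|v(\lambda)\|\sum_i I_i\ge0 .$$
So $2p\lambda+q=\sqrt{q^2-4pr}$. Since $p\ne0$, this is (2). ∎

## Appendix B. Proof of Theorem 1

Part (a) is Lemma 3. Write $\widetilde W=\widetilde W(T)$, $\alpha_i=\widetilde W_i/w_i^*$ and $a_i=w_i/w_i^*$.

**Part (b).** Since $a_i=\Theta(1)$, we have $\log a_i=a_i-1+\mathcal O((a_i-1)^2)$. Dividing (1) by $1+t$ gives

$$a_i+\frac{2\log I_i}{1+t}=\mathrm{const}+\mathcal O\Big(k^{-1/2}+\frac{(a_i-1)^2}{1+t}\Big).\tag{4}$$

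Both $a_i$ and $\log I_i$ are bounded. So (4) and Lemma 1, applied to $w$ and $w^*$, give $a_i-1=\mathcal O(k^{-1/2}+(1+t)^{-1})$. The error term in (4) is therefore $\mathcal O(\eta)$, where $\eta=k^{-1/2}+(1+t)^{-3}$.

If $T\ge T_0$, then $\alpha_i+2(\log I_i)/(1+t)=\mathrm{const}$ by $\widehat{\mathcal C}_2$. Subtracting this from (4) gives $a_i-\alpha_i=\mathrm{const}+\mathcal O(\eta)$. Lemma 1, applied to $w$ and $\widetilde W$, yields $a_i-\alpha_i=\mathcal O(\eta)$.

If $T<T_0$, then $t=\mathcal O(1)$ and $\eta=\Theta(1)$. Condition $\widehat{\mathcal C}_2$ at the budget $\lceil T_0\rceil$ gives $\alpha_i=\mathrm{const}+\mathcal O(1)$. Lemma 1, applied to $\widetilde W$ and $w^*$, gives $\alpha_i=\mathcal O(1)$. So again $a_i-\alpha_i=\mathcal O(\eta)$.

As $a_i=\Theta(1)$, we obtain $|\widetilde W_i-w_i|=\mathcal O(\eta)w_i$. Finally, $|\widetilde W_b-w_b|\le\|\widetilde W-w\|=\mathcal O(\eta)w_b$.

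**Part (c).** The lower bounds in (c) and (d) hold because $\widetilde W$ is feasible. Let $\varepsilon$ be the left side of (b), and suppose first that $\varepsilon\le1/2$. Each $h_i$ is nondecreasing and homogeneous of degree one, so $h_i(\widetilde W)\ge(1-\varepsilon)h_i(w)$. For $x>0$ and $u\ge0$, the formula for $g$ gives
$$g\big((1-\varepsilon)x+u\big)\le(1-\varepsilon)^{-1/2}e^{\varepsilon x/2}\,g(x+u).$$
Integrating over $u\ge0$ gives $f((1-\varepsilon)x)\le(1-\varepsilon)^{-1/2}e^{\varepsilon x/2}f(x)$. Take $x=h_i(w)=\Theta(t)$ and sum over $i$ to get

$$\log\frac{E(\widetilde W)}{E(w)}=\mathcal O\big(\varepsilon(1+t)\big).\tag{5}$$

By (b), there is a constant $t_0\ge1$ such that $\varepsilon\le1/2$ whenever $t\ge t_0$ and $k$ is large. For such $t$, the bound (5) is $\mathcal O(t^{-2}+tk^{-1/2})$, as required.

For $t<t_0$, use $E(\widetilde W)\le(k-1)\Phi(0)$ and $E(w)\ge(k-1)\Phi(-C\sqrt t)$. Since $\log\Phi$ is Lipschitz on bounded intervals, the logarithm of the ratio is $\mathcal O(t^{1/2})$. In this range, that is $\mathcal O(\min\{t^{1/2},t^{-2}\})$.

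**Part (d).** We have $f(x)\ge g(x+1)\ge ce^{-x}$, so $1\ge E(w)\ge c(k-1)e^{-Ct}$. For large $k$ this forces $1/t=\mathcal O(1/\log k)$, and in particular $t\ge t_0$.

If $t\le k^{1/4}$, then (c) and $E(w)\le1$ give $E(\widetilde W)-E(w)=\mathcal O((\log k)^{-2})$. If $t>k^{1/4}$, then $h_i(\widetilde W)\ge h_i(w)/2=\Theta(t)$. The Chernoff bound $f(x)\le e^{-x/2}$ gives $E(\widetilde W)\le k\exp(-ck^{1/4})=\mathcal O((\log k)^{-2})$. ∎

## Appendix C. Proof of Proposition 1

Here $S=(1+e)m+\mathcal O(\sqrt m)$ and $t\to1$. For large $m$ we have $T_1<0$ and $T_2=2m+2\sqrt m-S<0$, so $\widetilde W(T)=W(T)$.

Let $\alpha'$ and $\alpha''$ be the values of $W_i(T)/w_i^*$ on the groups with $I_i=1$ and $I_i=e$. Condition $\widehat{\mathcal C}_2$ gives $\alpha'-\alpha''=2/(1+t)\to1$. Balance gives $W_b(T)=\Theta(m^{-1/2})$ and $\alpha'+e\alpha''\to1+e$. Hence $\alpha''\to y:=e/(1+e)$ and $\alpha'\to x:=1+y$.

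Fix $s\in[0,y)$. Pair the two groups, and in each pair move the share $es/S$ from the design with $I_i=e$ to the other. For large $m$ this gives a feasible allocation $w^{(s)}$, with $w^{(0)}=W(T)$. Since $w_i^{(s)}/w_b^{(s)}\to0$ and $t\to1$,
$$E(w^{(s)})/m\longrightarrow\psi(s):=f(x+es)+f(y-s).$$
Now
$$\psi'(0)=g(y)-e\,g(x)=g(x)\big(\sqrt{2e+1}-e\big)<0 .$$
So $\psi(s)<\psi(0)$ for some fixed $s>0$, which gives a gap of at least $ck$. As $E\le k/2$, the error in (c) stays bounded away from zero. By (5), so does the error in (b). ∎

## References

Barrier, A., Garivier, A., and Kocák, T. (2021). A non-asymptotic approach to best-arm identification for Gaussian bandits. arXiv:2105.12978.

Cao, Z., Wang, H., Chew, E. P., Li, H., and Tan, K. C. (2023). A budget-adaptive allocation rule for optimal computing budget allocation. arXiv:2304.02377.

Chen, C.-H., Lin, J., Yücesan, E., and Chick, S. E. (2000). Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems*, 10(3):251–270.

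Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. In *Proceedings of the 29th Conference on Learning Theory*.

Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*.

Li, Z. and Wan, Y. (2026). Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Pasupathy, R., Hunter, S. R., Pujowidianto, N. A., Lee, L. H., and Chen, C.-H. (2014). Stochastically constrained ranking and selection via SCORE. *ACM Transactions on Modeling and Computer Simulation*, 25(1).

Shi, X., Peng, Y., and Tuffin, B. (2024). Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Zhang, S., Lee, L. H., Chew, E. P., Xu, J., and Chen, C.-H. (2016). A simulation budget allocation procedure for enhancing the efficiency of optimal subset selection. *IEEE Transactions on Automatic Control*, 61(1).
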